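# List recovery of overlapping noisy templates from adversarial similarity scores in a semirandom background

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for multiple noisy, overlapping copies of an $m$-vertex template in an $n$-vertex background when the node similarities guiding the search cannot be trusted. Each copy has a set of private vertices whose edges are random, with known mean and with a correlation to the template that is the same for all of them. Every other edge, and the similarity matrix, may be chosen by an adversary who sees everything. Suppose that the correlation and the private fraction are constants, that $m$ exceeds a suitable power of $\log n$, and that the similarities name at most $m^{1-\gamma}$ candidates per template vertex, including the true ones. We give a polynomial-time algorithm whose output list contains every copy exactly, with high probability. Under the partite planted clique conjecture, $m^{1+\gamma}$ candidates are too many, even without an adversary. If only the similarities are adversarial and there are $N$ copies, $m/(N^2\log^9n)$ candidates can be handled. We also obtain approximate recovery in a range where the overlap ratio tends to one.

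**Index Terms:** graph matching, subgraph detection, semirandom models, list decoding, matched filters.

## I. Introduction

Let $A$ and $B$ be the adjacency matrices of a template on $m$ vertices and a background on $n\ge m$ vertices. Noisy subgraph matching asks for the injections $\pi:[m]\to[n]$ under which $B$ resembles $A$. Writing $P$ for the $m\times n$ matrix of $\pi$, the matched filter [2], [3] searches for them by applying Frank–Wolfe iterations to

$$\operatorname{tr}(APBP^T)+\lambda\operatorname{tr}(SP^T),\tag{1}$$

where $S$ is a matrix of node similarities.

Li, Johnson, Sussman, Priebe and Lyzinski [1] address backgrounds with many overlapping copies. They steer the search towards new copies by shrinking the entries of $S$ used by earlier solutions. For two copies in an Erdős–Rényi background, with independent similarities that agree with the edges, they prove that the penalized objective is maximized at the weaker copy. That theorem does not provide a way to compute the maximizer. They also identify two threats to the method: an adversarial $S$, and heavy overlap between copies. Some dependence between $S$ and the edges is unavoidable, since the penalties are themselves computed from the graphs.

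Information-theoretic limits are known for a single copy [4], and for attributed graphs of equal size [5], [6]. For $m=n$, Gaussian-weighted graphs can be matched in polynomial time at any constant correlation [7], even if $o(n/\log^{20}n)$ vertices are corrupted [8]. For $m\le n^{1-\Omega(1)}$, low-degree polynomials cannot detect even a noiseless copy [9], so side information appears necessary. Guarantees for weak side information assume that it is independent of the edges [10], [11]. The refinement step of [12] accepts a dependent input, but needs it to be mostly correct.

We give an efficient algorithm for which neither $S$ nor the bulk of the background needs to be random, and we show that the amount of side information it requires has the optimal exponent. To our knowledge, no polynomial-time guarantee for noisy subgraph matching was known with an adversarial $S$ of this weakness, even for one copy in an Erdős–Rényi background.

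The closest work concerns the semirandom planted clique problem of Feige and Kilian [13], in which the edges leaving a clique are random and the rest are adversarial. Efficient algorithms have reached clique sizes of about $n^{2/3}$ [14], $n^{1/2+\varepsilon}$ [15] and $\sqrt n\log^2n$ [16]. We borrow from Błasiok, Buhai, Kothari and Steurer [16] the idea of scoring candidates against the entrywise product of a few guessed rows. They then threshold the scores. This fails when copies overlap: the adversary controls the edges at shared vertices, and can give false candidates high scores. We instead fit all the scores with one convex program, whose objective is a matching loss in the sense of [17].

### A. Semirandom copies

All matrices $A,B$ below are symmetric with zero diagonal and entries in $[-1,1]$. For graphs of known density $p$, use the centered entries $\mathbf 1\{\text{edge}\}-p$.

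**Definition 1.** Fix an injection $\pi$, a set $U\subseteq[m]$ and $\rho\in(0,1]$. Relabel the background so that $\pi(j)=j$. For each $e=\{s,v\}$ with $s\in U$ and $v\in[n]\setminus\{s\}$, put $\zeta_e=(A_e,B_e)$ if $v\le m$, and $\zeta_e=B_e$ otherwise. We call $\pi$ a *$\rho$-copy with private set $U$* if

i. the $\zeta_e$ are independent and have mean zero;

ii. there are numbers $\rho_j\ge\rho$ with $\mathbb E[A_{sj}B_{sj}]=\rho_j$ for all $s\in U$ and $j\in[m]\setminus\{s\}$.

Nothing is assumed about the other entries of $A$ and $B$, which may depend on the $\zeta_e$ in any way. In particular, the background may contain other copies that share vertices of $\pi$ outside $U$.

In the two-template model analyzed in [1], both embeddings are $\rho$-copies, with $U$ the unshared vertices and $\rho=r_3p(1-p)$. They remain so after an adversary rewrites every edge between vertices that are private to neither copy.

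### B. Notations

A *pair* is an element of $[m]\times[n]$, and we identify $P$ with the set of pairs $(j,\pi(j))$. These pairs are *true*, and all others are *false*. The private true pairs form the set $P_U$. Let

$$K_{(i,u),(j,v)}=A_{ij}B_{uv},$$

so that $K=A\otimes B$, and let $K_x$ denote row $x$. For a nonempty multiset $J$ of pairs, put $\phi_J=|J|^{-1}\sum_{x\in J}K_x$. Up to scale, this is the gradient of the quadratic term of (1) at $J$.

The similarities enter through a *candidate set* $\Omega$ of pairs, such as the largest entries of $S$, overall or in each row. Given $\Omega$ and a copy, we write

$$M=|\Omega|,\qquad H=\Omega\cap P,\qquad k=|\Omega\cap P_U|.$$

The letters $C,c$ denote positive absolute constants that may change from line to line. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We assume $n\ge3$.

## II. Solution diversification against an adversary

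The algorithm takes $A$, $B$, $\Omega$, $\rho$ and a parameter $\eta\in(0,1]$. Put $q=\lceil1/\eta\rceil$. For every choice of $2q+1$ quintuples $\tau_1,\dots,\tau_{2q+1}\in\Omega^5$, do the following.

1. For $z\in\Omega$, compute $w_r(z)=\prod_{x\in\tau_r}K_{xz}$.

2. For $y\in\Omega$, let $b_y$ be the median over $r$ of $\sum_{z\in\Omega}K_{yz}w_r(z)$.

3. For a probability vector $\alpha$ on $\Omega$, write $\phi_\alpha=\sum_y\alpha_yK_y$. Find $\hat\alpha$ that minimizes, to within additive error 1, the convex function
$$f(\alpha)=\frac16\sum_{z\in\Omega}\phi_\alpha(z)^6-\sum_{y\in\Omega}\alpha_yb_y .$$

4. Output $\hat H=\{z\in\Omega:\phi_{\hat\alpha}(z)\ge\rho/2\}$.

The second derivative of $f$ along a chord of the simplex is at most $20M$, so $40M$ Frank–Wolfe iterations suffice in Step 3 [18, Theorem 1]. Steps 1–4 therefore take time $M^{O(1/\eta)}$ in total, and they read only the edges between candidates.

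When the quintuples come from the private part of a copy, $b_y$ estimates $\langle K_y,g^5\rangle$, where $g$ is the expected gradient at that private part. With exact estimates, the objective in Step 3 would be minimized by $\phi=g$. Different quintuples select different copies, and this is what diversifies the solutions.

### A. Theoretical guarantees

All proofs are in the Appendix. The first result holds for all candidate sets at once, so $\Omega$ may be chosen with full knowledge of the graphs and the copies.

**Theorem 1.** *Let $\pi$ be a $\rho$-copy with private set $U$. With probability at least $1-n^{-3}$, the following holds for every $\eta\in(0,1]$ and every $\Omega$ with $k\ge\max\{\sqrt M,\log n\}$. One of the sets output by Steps 1–4 satisfies*

$$|\hat H\,\triangle\,H|\le C\rho^{-6}M^{\eta}\left(\sqrt M\log n+|H|\sqrt{\frac{\log n}{k}}\right).\tag{2}$$

The algorithm does not depend on $\pi$. Hence, for any $N\le n$ copies, the conclusion holds for all of them with probability at least $1-n^{-2}$. A list is unavoidable, because the adversary can plant further copies.

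The next result recovers the whole copy, including the pairs that $\Omega$ omits.

**Theorem 2.** *Let $\delta\in(0,1]$. There is a randomized algorithm, running in time $M^{O(1/\eta)}n^{O(\rho^{-2}\log(2/\delta))}$, with the following property. On the event of Theorem 1, for every $\Omega$ such that*

$$|U|\ge\delta m,\qquad k\ge\delta|H|,\qquad k\ge C_1\delta^{-1}\rho^{-7}M^{1/2+\eta}\log n>0,\tag{3}$$

*its output list contains $\pi$ with probability at least $1-e^{-n}$. Here $C_1$ is an absolute constant. If $U=[m]$, a deterministic algorithm achieves this in time $M^{O(1/\eta)}n^{O(1)}$.*

The second condition in (3) follows from the first if $\Omega$ contains the whole copy, and it is automatic if $U=[m]$. In the latter case the guarantee can be stated directly in terms of $S$.

**Corollary 1.** *Let $\pi$ be a $\rho$-copy with $U=[m]$. On the event of Theorem 1, a deterministic algorithm running in time $n^{O(1/\eta)}$ lists $\pi$ for every nonzero $S\ge0$ with*

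$$\operatorname{tr}(SP^T)\ge C\rho^{-7}m^{2\eta}(\log n)^{3/2}\,\|S\|_F .$$

For scale, the ratio $\operatorname{tr}(SP^T)/\|S\|_F$ equals $\sqrt m$ for $S=P$, and equals 1 if $S$ is the indicator of a single true pair.

### B. Sharpness of the threshold

If the adversary controls only the similarities, the factor $M^\eta$ can be removed when there are few copies.

**Definition 2.** The model with embeddings $\pi_1,\dots,\pi_N$ is *unperturbed* if

i. $\pi_a(e)=\pi_b(e')$ implies $e=e'$, for two-element sets $e,e'\subseteq[m]$;

ii. the families $(A_e,B_{\pi_1(e)},\dots,B_{\pi_N(e)})$ and the remaining entries of $B$ are independent and have mean zero.

This is the centered form of the multiple correlated Erdős–Rényi model of [1].

**Theorem 3.** *Fix $\rho,\delta>0$. In the unperturbed model, let each $\pi_a$ be a $\rho$-copy. There is a randomized polynomial-time algorithm such that, with probability $1-O(n^{-2})$ over the graphs, the following holds for every $\Omega$ with at most*

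$$L\le\frac{m}{N^2\log^9n}$$

*pairs in each row. With probability at least $1-ne^{-n}$, the algorithm lists every $\pi_a$ that has at least $\delta m$ private pairs in $\Omega$.*

The algorithm first shortens $\Omega$ using the leading eigenvectors of $K_{\Omega\times\Omega}$, a matrix familiar from spectral matching [19]. Its analysis rests on a norm bound that is uniform over sparse submatrices of a Kronecker product (Lemma 3).

For the converse, divide $mL$ vertices into $m$ known parts of size $L$. The *partite planted clique conjecture* [20] concerns a uniformly random graph on these vertices, and the same graph with a clique planted on one uniformly random vertex from each part. For $L=\lceil m^{1+\gamma}\rceil$ with fixed $\gamma>0$, it asserts that no randomized polynomial-time test distinguishes the two with advantage bounded away from zero.

**Theorem 4.** *Assume this conjecture. Fix $\gamma>0$, and let $L=\lceil m^{1+\gamma}\rceil$ and $n=mL$. Given $L$ candidates per template vertex, including the true one, no randomized polynomial-time algorithm outputs with probability at least $2/3$ a list containing a set $\hat H$ with $|\hat H\triangle P|\le m/10$. This holds even for one noiseless copy in a uniformly random background, with candidates independent of the edges.*

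## III. Examples

We report no simulations. The following consequences concern the settings considered in [1].

### A. Many overlapping templates

Fix $\rho,\delta$ and $\gamma\in(0,1)$, and let $m\ge(\log n)^{15/\gamma}$. Suppose each copy has at least $\delta m$ private vertices, and $\Omega$ contains all the copies and has at most $m^{1-\gamma}$ pairs per row. With $\eta=\gamma/5$ we have $M^{1/2+\eta}\le m^{1-\gamma/10}$, so (3) holds for large $n$. Every copy is therefore listed exactly in polynomial time, whatever the pattern of overlaps and however much stronger the other copies are.

Together with Theorem 4, this places the critical number of candidates per vertex at $m^{1+o(1)}$. The adversary does not change the exponent.

### B. Nearly identical templates

Fix $\rho$ and $\eta<1/6$, and let $m\ge(\log n)^{2/\eta}$. Suppose $\Omega$ contains all the copies, $M\le m^{4/3}$, and each copy has $|U|\ge m^{2/3+2\eta}$. Then (2) is $O(m^{2/3+4\eta/3}\log n)=o(|U|)$. Each copy is thus recovered with an error much smaller than its private part, although the shared fraction may tend to one.

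## IV. Conclusion and discussion

For dense graphs, a short candidate set supports efficient list recovery even if it was chosen to mislead. Randomness is needed only at the private vertices of the copies being sought.

The results have limits. The output lists are of polynomial size and may contain spurious embeddings, and the exponents in the running times are large. Definition 1 requires known edge means and a correlation that does not vary with the private endpoint. Theorem 2 of [1] allows weaker similarities than ours do, but it concerns the exact maximizer of the penalized objective. We do not know whether $M^\eta$ can be made polylogarithmic in the semirandom model in polynomial time, or whether the exponent $2/3$ in Section III-B is necessary.

## References

[1] Z. Li, B. Johnson, D. L. Sussman, C. E. Priebe, V. Lyzinski. Gotta match 'em all: Solution diversification in graph matching matched filters. arXiv:2308.13451.

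[2] D. L. Sussman, Y. Park, C. E. Priebe, V. Lyzinski. Matched filters for noisy induced subgraph detection. arXiv:1803.02423.

[3] K. Pantazis et al. Multiplex graph matching matched filters. arXiv:1908.02572.

[4] C. H. M. Shiu, H. V. Cheng, L. Wang. Information-theoretic limits on exact subgraph alignment problem. arXiv:2601.05173.

[5] M. H. Ahmad Yarandi, L. Ganassali. Sharp statistical thresholds for attributed Gaussian graph matching. arXiv:2603.23305.

[6] D. Huang, C. Tian, P. Yang. Attributed network alignment: Statistical limits and efficient algorithm. arXiv:2604.04365.

[7] J. Ding, Zhangsong Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.

[8] Zhangsong Li. Robust random graph matching in dense graphs via an approximate message passing type algorithm. arXiv:2412.16457.

[9] A. Bogdanov, C. Jones, A. Rosen, I. Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227.

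[10] J. Lubars, R. Srikant. Correcting the output of approximate graph matching algorithms. INFOCOM, 2018.

[11] L. Yu, J. Xu, X. Lin. Graph matching with partially-correct seeds. JMLR, 2021.

[12] C. Mao, M. Rudelson, K. Tikhomirov. Exact matching of random graphs with constant correlation. Probab. Theory Related Fields, 2023.

[13] U. Feige, J. Kilian. Heuristics for semirandom graph problems. J. Comput. System Sci., 2001.

[14] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[15] R.-D. Buhai, P. K. Kothari, D. Steurer. Algorithms approaching the threshold for semi-random planted clique. STOC, 2023.

[16] J. Błasiok, R.-D. Buhai, P. K. Kothari, D. Steurer. Semirandom planted clique and the restricted isometry property. FOCS, 2024.

[17] P. Auer, M. Herbster, M. K. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.

[18] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

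[19] M. Leordeanu, M. Hebert. A spectral technique for correspondence problems using pairwise constraints. ICCV, 2005.

[20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[22] S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. Math. Program., 2002.

[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[24] V. H. de la Peña, S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. Ann. Probab., 1995.

## V. Appendix

### A. Proof of Theorem 1

There are three steps. We first establish a deviation bound for the edges at private vertices, which is the only use of randomness in the graphs. We then show that some choice of quintuples makes every score accurate. Finally we analyze the convex program.

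Relabel so that $\pi(j)=j$, and identify $s\in U$ with the pair $(s,s)$. For $z=(j,v)$ put

$$\xi_s(z)=A_{sj}B_{sv},\qquad g(z)=\begin{cases}\rho_j,&v=j,\\0,&v\ne j.\end{cases}$$

Then $\mathbb E\xi_s(z)=g(z)$, except that $\xi_s((s,s))=0$.

Call a set of pairs *admissible* if it is a matching (its rows are distinct and its columns are distinct), or if it consists of false pairs in a single row or a single column.

**Lemma 1.** *With probability at least $1-n^{-3}$, both of the following hold.*

*(a) For all $k,\ell\ge1$, all $a\in[-1,1]^U$ with at most $k$ nonzero entries, and all admissible $Q$ of size $\ell$,*

$$\sum_{z\in Q}\Big|\sum_sa_s\big(\xi_s(z)-g(z)\big)\Big|\le C_0\sqrt{k\ell(k+\ell)\log n}.$$

*(b) $\|\phi_{P_U}-g\|_\infty\le C_0\sqrt{\log n/|U|}$.*

*Proof.* (a) We may assume $k\le|U|$. By convexity it suffices to take $a\in\{\pm1\}^T$ with $|T|=k$. Replace the absolute values by signs $\epsilon_z$. There are at most $n^{3(k+\ell)}$ choices of $(T,a,Q,\epsilon)$. Fix one, and let

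$$W=\sum_{s\in T}\sum_{z\in Q}a_s\epsilon_z\xi_s(z).$$

McDiarmid's inequality [21] states that a function of independent variables with bounded differences $c_i$ deviates from its mean by $t$ with probability at most $2\exp(-2t^2/\sum c_i^2)$.

If $Q$ is a matching, $W$ depends on at most $2k\ell$ of the $\zeta_e$, and each appears in at most four terms. Hence

$$\mathbb P(|W-\mathbb EW|\ge t)\le2\exp\big(-t^2/(64k\ell)\big).$$

If $Q$ consists of false pairs in row $j$, condition on all $\zeta_e$ with $j\in e$. Each term $A_{sj}B_{sv}$ then has conditional mean zero, and each remaining $\zeta_e$ appears in at most two terms. The same bound follows. For a column $v$, condition on all $\zeta_e$ with $v\in e$.

Finally, $\mathbb EW$ differs from $\sum_{s,z}a_s\epsilon_zg(z)$ by at most $\min(k,\ell)$. Take $t=C\sqrt{k\ell(k+\ell)\log n}$ and apply a union bound over all choices and all $k,\ell$.

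(b) For fixed $z=(j,v)$, the variables $\xi_s(z)$ with $s\in U\setminus\{j,v\}$ are independent with mean $g(z)$, and the other terms vanish. Apply Hoeffding's inequality and a union bound over $z$. ∎

The event of Theorem 1 is the event of Lemma 1. From now on we fix $A$ and $B$ in it.

**Lemma 2.** *Let $a\in[-1,1]^U$ have at most $k$ nonzero entries. Put*

$$e_a(z)=\frac1k\sum_sa_s\big(\xi_s(z)-g(z)\big),\qquad\beta_0=2C_0\sqrt{\log n/k}.$$

*For every $\beta\ge\beta_0$, at most $C\beta^{-4}\log^2n$ pairs satisfy $|e_a(z)|\ge\beta$. Moreover, if $k\ge\log n$ and $F$ is a set of at most $k^2$ false pairs, then*

$$\sum_{z\in F}|e_a(z)|^5\le C\log^2n.\tag{4}$$

*Proof.* Call $z$ large if $|e_a(z)|\ge\beta$. If an admissible set consists of $\ell$ large pairs, Lemma 1(a) gives

$$\beta^2\le C_0^2\log n\,(1/\ell+1/k)\le C_0^2\log n/\ell+\beta^2/4.$$

So $\ell\le\ell_0:=2C_0^2\beta^{-2}\log n$.

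The large true pairs form a matching, so there are at most $\ell_0$ of them. The rows and columns of a maximal matching of large false pairs cover all large false pairs. There are at most $2\ell_0$ such lines, each containing at most $\ell_0$ large false pairs. If there is any large pair then $\ell_0\ge1$, so the total is at most $3\ell_0^2$.

For (4), note that $|e_a|\le1$ on false pairs. Integrating the tail bound gives

$$\sum_{z\in F}|e_a(z)|^5\le k^2\beta_0^5+\int_0^15\beta^4\cdot C\beta^{-4}\log^2n\,d\beta\le C\log^2n,$$

because $k^2\beta_0^5=C(\log n)^{5/2}/\sqrt k\le C\log^2n$. ∎

Now fix $\Omega$ as in the theorem. Put $I=\Omega\cap P_U$, $F=\Omega\setminus H$, and

$$\sigma=\sqrt M\log n+|H|\sqrt{\log n/k}.$$

Inner products below are over $\Omega$, and powers of vectors are entrywise.

**Proposition 1.** *Let $s_1,\dots,s_5$ be independent and uniform on $I$, and let $w=\prod_{l=1}^5\xi_{s_l}$. For every $X\in[-1,1]^\Omega$,*

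$$\mathbb E|\langle X,w-g^5\rangle|\le C\sigma,$$

*where the expectation is over $s_1,\dots,s_5$ only.*

*Proof.* On $F$ we have $g=0$, and

$$\mathbb E\Big(\sum_{z\in F}X_zw(z)\Big)^2\le\sum_{z\in F}\sum_{z'\in F}\Big|\frac1k\sum_{s\in I}\xi_s(z)\xi_s(z')\Big|^5 .$$

For fixed $z$, apply (4) with $a_s=\xi_s(z)\mathbf 1\{s\in I\}$. The right side is at most $CM\log^2n$.

On $H$, use the identity

$$w-g^5=\sum_{l=1}^5\Big(\prod_{r<l}\xi_{s_r}\Big)(\xi_{s_l}-g)\,g^{5-l}.$$

Given $s_1,\dots,s_{l-1}$, the $l$th term contributes $\sum_{z\in H}X'_z(\xi_{s_l}(z)-g(z))$ for a fixed $X'\in[-1,1]^H$. For suitable signs $a_s$, its expected absolute value is

$$\frac1k\sum_{s\in I}a_s\sum_{z\in H}X'_z\big(\xi_s(z)-g(z)\big)\le\sum_{z\in H}|e_a(z)|\le C|H|\sqrt{\frac{\log n}k}.\tag{5}$$

The last step is Lemma 1(a) for the matching $H$, together with $k\le|H|$. ∎

*Accuracy of the scores.* Draw the $2q+1$ quintuples independently from $I^5$, and let $\Delta=4CM^\eta\sigma$. By Proposition 1 and Markov's inequality, for each $y$ and $r$,

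$$\mathbb P\big(|\langle K_y,w_r-g^5\rangle|>\Delta\big)\le M^{-\eta}/4.$$

The median is inaccurate only if at least $q+1$ of these independent events occur. This has probability at most

$$2^{2q+1}(M^{-\eta}/4)^{q+1}\le1/(2M).$$

By a union bound, some choice of quintuples satisfies

$$|b_y-\langle K_y,g^5\rangle|\le\Delta\quad\text{for all }y\in\Omega.\tag{6}$$

The algorithm tries this choice.

*The convex program.* Let

$$\psi(x,t)=\tfrac16x^6-t^5x+\tfrac56t^6,\qquad\Psi(\phi)=\sum_{z\in\Omega}\psi(\phi(z),g(z)).$$

The function $\psi$ is the Bregman divergence of $x^6/6$, so it is nonnegative. By (6), $f(\alpha)$ is within $\Delta$ of $\Psi(\phi_\alpha)-\frac56\sum_{z\in\Omega}g(z)^6$ for every $\alpha$. Comparing $\hat\alpha$ with the uniform distribution on $I$ gives

$$\Psi(\phi_{\hat\alpha})\le\Psi(\phi_I)+2\Delta+1.$$

For $x,t\in[-1,1]$ we have $\psi(x,t)\le\frac52(x-t)^2\le5|x-t|$ and $\psi(x,0)\le|x|^5$. Also $\phi_I-g=e_a$ for $a=\mathbf 1_I$. The last inequality in (5), together with (4), therefore gives $\Psi(\phi_I)\le C\sigma$. Hence $\Psi(\phi_{\hat\alpha})\le CM^\eta\sigma$.

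A false pair in $\hat H$ contributes at least $\psi(\rho/2,0)=\rho^6/384$ to $\Psi(\phi_{\hat\alpha})$. For $x<t$, the function $\psi$ decreases in $x$ and increases in $t$. So a pair in $H\setminus\hat H$ contributes at least $\psi(\rho/2,\rho)\ge\rho^6/3$. This proves (2). ∎

### B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Under (3), $|H|\sqrt{\log n/k}\le\delta^{-1}\sqrt M\log n$. For large $C_1$, Theorem 1 therefore provides a set $\hat H$ with

$$|\hat H\triangle H|\le\rho k/64.$$

Since $M\ge k$, condition (3) also gives $k\ge C_1^2\rho^{-14}\log^2n$.

For a function $\phi$ on all pairs, let $\Theta(\phi)=\{z:\phi(z)\ge\rho/2\}$. A pair is classified correctly by $\Theta(\phi)$ whenever $|\phi(z)-g(z)|<\rho/2$. Suppose that $J\subseteq P_U$, $|J|\ge k/2$ and $\|\phi-\phi_J\|_\infty\le\rho/4$. Then:

* **(A)** $|\Theta(\phi)\triangle P|\le C\rho^{-4}\log^2n\le\rho k/64$. This is Lemma 2 with $a=\mathbf 1_J$, with $|J|$ in place of $k$, and with $\beta=\rho/4$.

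* **(B)** If also $|P_U\setminus J|\le\rho|U|/64$, then $\Theta(\phi)=P$. Indeed, $\|\phi_J-\phi_{P_U}\|_\infty\le\rho/32$, and Lemma 1(b) gives $\|\phi_{P_U}-g\|_\infty\le\rho/8$.

We update the current set twice, starting from $J_0=\hat H$. Given $J_i$, we find $\phi$ within $\rho/4$ of $\phi_{J_i\cap P_U}$ in the supremum norm, and set $J_{i+1}=\Theta(\phi)$. By (A), $|J_1\triangle P|\le\rho k/64$. By (B), $J_2=P$. It remains to find $\phi$ without knowing $U$.

If $U=[m]$, at most a $\rho/32$ fraction of $J_i$ is false for $i=0,1$. So $\phi=\phi_{J_i}$ works.

In general we sample, as in [22]. The private true pairs make up at least a $\delta/4$ fraction of $J_0$, since $|J_0|\le2k/\delta$ and $|J_0\cap P_U|\ge k/2$. The same holds for $J_1$, since $|J_1|\le2m$ and $|J_1\cap P_U|\ge\delta m/2$.

Draw $t=\lceil C\rho^{-2}\log n\rceil$ pairs from $J_i$ with replacement, and let $\phi$ be the average of their rows. With probability at least $(\delta/4)^t$, all of them lie in $P_U$. Conditional on this, they are independent and uniform on $J_i\cap P_U$. By Hoeffding's inequality and a union bound over the $mn$ pairs, $\phi$ then has the required accuracy with probability at least $1/2$.

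Both updates succeed with probability at least $p_0=(\delta/4)^{2t}/4$. For each set from Step 4, repeat the two updates $\lceil n/p_0\rceil$ times, and output every resulting set that is an embedding. The failure probability is at most $e^{-n}$, and the running time is as stated. ∎

*Proof of Corollary 1.* Sort the entries of $S$ as $S_{(1)}\ge S_{(2)}\ge\cdots$. Let $k_r$ be the number of true pairs among the first $r$, and let $\kappa=\max_rk_r/\sqrt r$. Summation by parts and Cauchy–Schwarz give

$$\operatorname{tr}(SP^T)\le\kappa\sum_rS_{(r)}\big(\sqrt r-\sqrt{r-1}\big)\le\kappa\|S\|_F\sqrt{1+\log(mn)}.$$

So $\kappa\ge C_1\rho^{-7}m^{2\eta}\log n\ge1$. The maximizing $r$ satisfies $r\le k_r^2\le m^2$, and hence

$$k_r\ge C_1\rho^{-7}r^{1/2+\eta}\log n.$$

This is (3) with $\delta=1$. Run the deterministic algorithm of Theorem 2 on the top $r$ entries for every $r\le m^2$. ∎

### C. Proof of Theorem 3

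We use four standard results.

* **(F1)** A convex 1-Lipschitz function of independent $[-1,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-ct^2}$ [21, Theorem 6.10].
* **(F2)** A symmetric $m\times m$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C\sqrt{m\log n}$ with probability at least $1-n^{-8}$. This follows from Hoeffding's inequality and a net of the sphere.
* **(F3)** Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose expectation is $\mu$ times the identity. Its least eigenvalue exceeds $\mu/2$ with probability at least $1-ne^{-\mu/(8R)}$ [23].
* **(F4)** Let $(\zeta'_e)$ be an independent copy of a finite family of independent variables $(\zeta_e)$. For functions $h_{ee'}$ with values in a normed space [24],
$$\mathbb P\Big(\Big\|\sum_{e\ne e'}h_{ee'}(\zeta_e,\zeta_{e'})\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{e\ne e'}h_{ee'}(\zeta'_e,\zeta_{e'})\Big\|\ge t\Big).$$

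For a matrix $G$ indexed by pairs, let $\|G\|_{(L)}$ be the maximum of $\|G_{\Omega\times\Omega}\|$ over all $\Omega$ with at most $L$ pairs per row. This is a seminorm, so (F4) applies to it after passing to the quotient space.

**Lemma 3.** *Let $A$ and $B$ be independent, each with independent mean-zero entries above the diagonal. With probability at least $1-n^{-6}$,*

$$\|A\otimes B\|_{(L)}\le C\sqrt{mL}\,\log^4n .$$

*Proof.* We must bound $\langle A,YBX^T\rangle$ over $m\times n$ matrices $X,Y$ with Frobenius norm at most 1 and at most $L$ nonzero entries per row. Rounding the entries towards zero to multiples of $n^{-5}$ changes this quantity by at most 1. After rounding there are at most $n^{8L}$ possible rows, which we call *grid rows*.

*Step 1: for each $r\ge1$, some $Cr\log n$ rows of $X$ span a space outside which $X$ has norm at most $r^{-1/2}$.* We may assume $\|X\|_F=1$. Sample $d$ rows independently, with probabilities equal to their squared lengths, and normalize them to unit vectors $x_1,\dots,x_d$. Put $\Sigma=X^TX+r^{-1}\mathrm{Id}$. The matrices

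$$\Sigma^{-1/2}\big(x_lx_l^T+r^{-1}\mathrm{Id}\big)\Sigma^{-1/2}$$

have mean $\mathrm{Id}$ and norm at most $r+1$. By (F3), for $d=\lceil Cr\log n\rceil$ some sample satisfies

$$\frac1d\sum_lx_lx_l^T+r^{-1}\mathrm{Id}\succeq\Sigma/2.$$

Every unit vector $u$ orthogonal to this sample then has $\|Xu\|^2\le1/r$.

Make such a choice, depending only on $X$, for $r=1,2,4,\dots$. At the first $r\ge m$, take all the rows and stop. Let $\Pi_r$ project onto the span of the rows chosen at scales up to $r$, and let $\Pi_{1/2}=0$. Then

$$X=\sum_rX_r,\qquad X_r=X(\Pi_r-\Pi_{r/2}),\qquad\|X_r\|^2\le2/r.$$

The row space of $X_r$ lies in the span of at most $Cr\log n$ grid rows. Decompose $Y=\sum_sY_s$ in the same way.

*Step 2: bounds on the blocks.* Let $\Pi$ and $\Pi'$ project onto the spans of $d$ and $d'$ fixed grid rows. The quantity $\|\Pi'B\Pi\|_F$ is convex and $\sqrt2$-Lipschitz in the independent entries of $B$, and its mean square is at most $2dd'$. By (F1) and a union bound, with probability at least $1-n^{-8}$,

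$$\|\Pi'B\Pi\|_F^2\le C\big(dd'+(d+d')L\log n\big)$$

for all such projections. Fix a $B$ with this property. Then

$$\|Y_sBX_r^T\|_F^2\le C\log^2n\Big(1+\frac L{\min(r,s)}\Big),\qquad\operatorname{rank}(Y_sBX_r^T)\le C\min(r,s)\log n .$$

Write $YBX^T=Z_1+Z_2$, where $Z_1$ collects the terms with $\min(r,s)\le L$. There are $O(\log^2n)$ terms in all. Using $\|Z\|_*\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F$ for those in $Z_1$, we get

$$\|Z_1\|_*\le C\sqrt L\,(\log n)^{7/2},\qquad\|Z_2\|_F\le C\log^3n .$$

*Step 3: the randomness of $A$.* By (F2),

$$|\langle A,Z_1\rangle|\le\|A\|\,\|Z_1\|_*\le C\sqrt{mL}\log^4n.$$

The matrix $Z_2$ is determined by $(X,Y,B)$, and there are at most $n^{16mL}$ choices of $(X,Y)$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-8}$,

$$|\langle A,Z_2\rangle|\le C\sqrt{mL\log n}\,\log^3n$$

for all of them. ∎

**Lemma 4.** *In the unperturbed model with $N\le n$, we can write $K=K^\circ+E$ with $\|K^\circ\|_F^2\le2Nm^2$ and, with probability $1-O(n^{-4})$,*

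$$\|E\|_{(L)}\le CN\sqrt{mL}\log^4n.$$

*Proof.* Index the independent families and entries of Definition 2 by $e$. Write $A=\sum_eA^e$ and $B=\sum_eB^e$, where $A^e$ and $B^e$ retain the entries belonging to $e$. Put

$$K^\circ=\sum_eA^e\otimes B^e,\qquad E=\sum_{e\ne e'}A^e\otimes B^{e'}.$$

The matrix $K^\circ$ has at most $2Nm^2$ nonzero entries, each of absolute value at most 1.

By (F4), it suffices to bound $A'\otimes B-\sum_eA'^e\otimes B^e$, where $A'$ is an independent copy of $A$. Assign each background edge to the first embedding that uses it, or to class 0 if none does. This gives $B=\sum_{a=0}^NB^{(a)}$, where each $B^{(a)}$ has independent mean-zero entries. Lemma 3 bounds each $A'\otimes B^{(a)}$.

Class 0 contributes nothing to $\sum_eA'^e\otimes B^e$. Class $a\ge1$ contributes two matrices.

* The first is supported on the positions $((i,\pi_a(i)),(j,\pi_a(j)))$. It is a symmetric $m\times m$ matrix with independent mean-zero entries, so (F2) bounds its norm.
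* The second is supported on the positions $((i,\pi_a(j)),(j,\pi_a(i)))$. It has at most one nonzero entry in each row and column, so its norm is at most 1.

The triangle inequality and a union bound over $a$ complete the proof. ∎

*Proof of Theorem 3.* We may assume that $L\ge1$ and that $n$ is large in terms of $\rho$ and $\delta$. Then $N\le\sqrt m$ and $m\ge\log^9n$. Take $L$ to be the largest integer permitted by the theorem. Work on the event of Lemma 4 and the events of Lemma 1 for all the copies.

Put $\theta=\rho\delta m/8$. By Lemma 4, $\|E\|_{(L)}\le\theta/2$. Let $G$ be the part of the spectral decomposition of $K_{\Omega\times\Omega}$ with eigenvalues of absolute value at least $\theta$. Weyl's inequality for singular values gives

$$\|G\|_F^2\le4\|K^\circ\|_F^2\le8Nm^2.$$

The algorithm forms

$$\Omega'=\{x\in\Omega:\|G_x\|^2\ge\rho^2\delta m/16\},$$

where $G_x$ is row $x$. Thus $|\Omega'|\le128Nm/(\rho^2\delta)$.

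Consider a copy for which $I=\Omega\cap P_U$ has size $k\ge\delta m$. By Lemma 2,

$$(K_{\Omega\times\Omega}\mathbf 1_I)_x=k\phi_I(x)\ge\rho k/2$$

for all but $C\rho^{-4}\log^2n\le k/4$ pairs $x\in I$. The vector $(K_{\Omega\times\Omega}-G)\mathbf 1_I$ has length at most $\theta\sqrt k$. So at most $16\theta^2/(\rho^2k)\le k/4$ of its entries exceed $\rho k/4$.

At least $k/2$ pairs $x\in I$ therefore satisfy $(G\mathbf 1_I)_x\ge\rho k/4$. By Cauchy–Schwarz, these pairs lie in $\Omega'$.

Thus $\Omega'$ has size $O(m^{3/2})$ and contains at least $\delta m/2$ private pairs of the copy. It satisfies (3) with $\delta/2$ in place of $\delta$ and with $\eta=1/20$, because

$$|\Omega'|^{11/20}\log n=O(m^{33/40+1/9})=o(m).$$

Theorem 2 holds for every candidate set, including this one, and a union bound over the copies finishes the proof. ∎

### D. Proof of Theorem 4

Let $G$ be the $\pm1$ adjacency matrix of a partite planted clique instance, and let $i(u)$ be the part containing $u$. Draw a uniformly random $\pm1$ template $A$, and put

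$$B_{uv}=\begin{cases}A_{i(u)i(v)}G_{uv},&i(u)\ne i(v),\\G_{uv},&i(u)=i(v),\end{cases}\qquad\Omega=\{(i(u),u):u\in[n]\}.$$

If $G$ has a planted clique, then $B$ equals $A$ on the clique, and its other entries are uniform and independent of $A$. This is an instance of the kind described in the theorem.

Run the supposed algorithm, and identify each output set, intersected with $\Omega$, with a set of background vertices. Accept if one of these sets $W$ has

$$|W|\le1.1m\qquad\text{and}\qquad\sum_{u\ne v\in W}G_{uv}\ge m^2/2,$$

where the sum is over ordered pairs.

A set within $m/10$ of the clique has between $0.9m$ and $m$ clique vertices, and at most $0.1m$ others. Its sum is at least $0.81m^2-m-0.21m^2$, which exceeds $m^2/2$ for large $m$. So the test accepts a planted instance with probability at least $2/3$.

Without a planted clique, Hoeffding's inequality and a union bound show that such a set exists with probability at most $n^{2m}e^{-cm^2}=o(1)$. This contradicts the conjecture. ∎
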